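# Lower Bounds for $L_1$ Fitting of a 1-Joint Polyline

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aronov *et al.* showed that an $L_1$-optimal polyline with one joint can be fitted to $n$ points in $\tilde O(n^{4/3})$ randomized time. We ask how far this can be improved. For *range-sum algorithms*, a restricted model based on sums over geometric ranges, the answer is tied to the maximum number $h(n)$ of halving lines. Up to polylogarithmic factors, such an algorithm needs $n^{6/7}h(n^{1/7})\ge ne^{\Omega(\sqrt{\log n})}$ steps, and $n^{4/3}$ steps if the points are weighted. Conversely, for unweighted points with no three collinear, $\tilde O(h(O(n)))$ expected steps suffice, and so does $\tilde O(n^{6/5})$ expected time on a real RAM. For algebraic computation trees we prove an $\Omega(n\log n)$ bound, even for sorted input.

## 1 Introduction

A polyline with a single joint is the simplest description of data whose trend changes once. When the data contain outliers, it is natural to choose the polyline that minimizes the sum of the vertical distances to the points. This is the *$L_1$ 1-joint problem*. Throughout, the points are given in order of their $x$-coordinates.

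Without a joint, $L_1$ fitting takes linear time, as shown by Imai *et al.* [10]. Aronov, Asano, Katoh, Mehlhorn, and Tokuyama [1] solved the least-squares 1-joint problem in linear time as well. For the $L_1$ 1-joint problem they used range searching to obtain $\tilde O(n^{4/3})$ randomized time, or $\tilde O(n^{3/2})$ with quasi-linear space. (The notation $\tilde O$ hides polylogarithmic factors.) Narula and Dey [14] recently gave polynomial algorithms for vector-valued data. We know of no faster algorithm for the planar problem, and of no superlinear lower bound.

Let $h(n)$ be the maximum number of halving lines of at most $n$ points. Dey [5] proved $h(n)=O(n^{4/3})$, and a recent preprint [15] lowers the exponent by an unspecified constant. Tóth [17] proved $h(n)\ge ne^{\Omega(\sqrt{\log n})}$. Erdős *et al.* [8] conjectured that $h(n)=n^{1+o(1)}$. Halving lines have long been used in *upper* bounds for $L_1$ line fitting with orthogonal distances [18].

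In this paper, we show that every family of halving lines can be turned into the set of optimal solutions of a 1-joint problem. We deduce an $\Omega(n\log n)$ bound for algebraic computation trees, so the linear bound of [10] does not extend to one joint.

Our main lower bounds concern *range-sum algorithms*. These may add and subtract sums over ranges of polylogarithmic complexity, and may test polynomials of any degree in polylogarithmically many such sums. Up to polylogarithmic factors, they need $n^{4/3}$ steps for weighted points and $n^{6/7}h(n^{1/7})$ steps for unweighted points. In particular, they cannot achieve $\tilde O(n)$.

We then show that the dependence on $h$ is genuine. For unweighted points with no three collinear, we give a range-sum algorithm of expected cost $\tilde O(h(O(n)))$. Thus *cost $n^{1+o(1)}$ is achievable in this model if and only if $h(n)=n^{1+o(1)}$.* On the same inputs, a variant runs in $\tilde O(n^{6/5})$ expected time and quasi-linear space, improving both bounds of [1].

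Why should weights matter? As the joint moves to the right, both links of a suitably normalized solution turn clockwise. With unit weights, the number of points above each link's line also changes slowly, so the links follow levels of the dual arrangement. Weights remove the second restriction.

## 2 Preliminaries

The input consists of points $p_i=(x_i,y_i)$ with $x_1<\dots<x_n$. They have positive integer weights $w_i$, equal to 1 unless stated otherwise. A 1-joint polyline is a function
$$f(x)=\ell(x)-\gamma(x-u)_+,$$
where $\ell$ is affine and $t_+=\max(t,0)$. We call $u$ its *joint*. It is concave if $\gamma\ge0$. Its *error* is $\sum_i w_i|y_i-f(x_i)|$.

A *halving line* of a set of even size, with no three points collinear, contains two of the points and bisects the rest.

A linear form $\sum_i v_iy_i$ is *$K$-simple* for an input if there are $K$ lines such that $v_i/w_i$ is constant on the points in each open cell of their arrangement. A *$K$-range-sum algorithm* consists of a finite decision tree for each sequence of abscissae and weights. It starts with registers holding $y_1,\dots,y_n$, and has three kinds of nodes.

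**Combine** Store a linear combination of $s$ registers, with constant real coefficients, in a new register. The result must be $K$-simple for the current input. The cost is $s$.

**Test** Branch on the sign of any polynomial in at most $K$ registers. The cost is 1.

**Choose** Branch at random, at no cost.

A leaf names an interval $[x_q,x_{q+1}]$ containing the joint of an optimal polyline. Every run must be correct, but only on inputs with no three points collinear. We always assume $K\le\log^{O(1)}n$. The model is in the spirit of Erickson's partitioning algorithms [9] and the semigroup model [3], except that it permits subtraction.

Our constructions first produce repeated abscissae, which we then separate using the following fact.

**Lemma 2.1** *Suppose that each of the two smallest and two largest abscissae of $S$ belongs to only one point. As $S'\to S$, the optimal error of $S'$ tends to that of $S$. Moreover, every optimal polyline of $S'$, after moving its joint to $x_2$ or $x_{n-1}$ if it lies outside $[x_2,x_{n-1}]$, approaches the set of optimal polylines of $S$.*

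**Proof:** The joint can be moved in this way without changing the values at the abscissae. Then the left link passes over $x_1,x_2$ and the right link over $x_{n-1},x_n$. Hence polylines of bounded error have parameters in a fixed compact set, on which the error depends continuously on the input. □

## 3 Lower bounds for the 1-joint problem

### 3.1 Point sets with many optimal polylines

Let $\ell_0,\dots,\ell_m$ be lines with strictly increasing slopes. The *balance* $b_j$ of $\ell_j$ with respect to a set $P$ is the weight above it minus the weight below it. The *variation* is $V=\sum_j|b_{j+1}-b_j|$. We call $P$ *balanced* if every $\ell_j$ has balance 0 and contains exactly one point of $P$, of weight 1, and $P$ is not covered by two lines.

**Lemma 3.1** *An unweighted set $P$ missing all the lines can be made balanced by adding $O(|P|+m+V)$ unit points, or $O(m+1)$ weighted points of that total weight. The new abscissae are distinct from each other and from the old ones, and at least two lie to the left of $P$.*

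**Proof:** Choose $X$ so that $P$ and all crossings of the lines lie in $|x|<X$. Add a point on each line in $x>X$. This increases $V$ by at most $2m$, and every difference $b_{j+1}-b_j$ is even.

A point between $\ell_j$ and $\ell_{j+1}$ changes this difference by $-2$ if it lies in $x>X$, and by $+2$ if it lies in $x<-X$. It changes no other difference. We can therefore equalize the balances, and then cancel their common value by points above or below all lines. Finally, add six points in $x<-X$, with no three collinear, three above and three below all lines. □

**Lemma 3.2** *Let $P$ be balanced. After applying a map $(x,y)\mapsto\epsilon(x,\alpha y+\beta x)$ with $\epsilon,\alpha>0$ to $P$ and the lines, we can add $4m+12$ unit points so that the optimal polylines are exactly $f_j=\min(\ell_j,1)$, $0\le j\le m$. Their joints $u_j$ are distinct and lie to the right of $P$.*

**Proof:** Choose $\alpha,\beta$ so that the slopes $a_j$ lie in $(1/2,1)$. Fix $\eta\le1/100$, positive and less than a third of the smallest gap between the numbers $1/a_j$. We take $\epsilon$ sufficiently small. Constants in $O(\cdot)$ may depend on $P$ and the lines, but not on $\epsilon$.

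The set $P$ is within $O(\epsilon)$ of the origin, and $u_j=1/a_j+O(\epsilon)\in(1,2)$. Let $F(f)$ be the error of $f$ on $P$. Put $g_j=-F(\ell_j)/a_j=O(\epsilon)$ and
$$G(u)=\min\Big\{\eta,\ \operatorname{dist}\big(u,\mathbb R\setminus[\tfrac34,\tfrac52]\big),\ \min_j\,(g_j+|u-u_j|)\Big\}.$$
Let $s_t$ be the jump in the slope of $G$ at a breakpoint $t$. It equals 2 at each $u_j$ and $\pm1$ at the other breakpoints. Since $G$ has bounded support,
$$G(u)=\sum_t s_t(t-u)_+,\qquad \sum_t s_t=\sum_t s_tt=0 .$$
Add $|s_t|$ points at $(t,2\operatorname{sign}s_t)$ for every $t$. The error of $f=\ell-\gamma(x-u)_+$ on these points is at least
$$2\sum_t|s_t|-\sum_ts_tf(t)=2\sum_t|s_t|+\gamma G(u),$$
with equality for each $f_j$. Add also the points $(\frac12,\frac14)$, $(\frac12,\frac12)$, $(3,1)$, and $(4,1)$.

Let $R(f)$ be the total error minus the constant $\frac14+2\sum|s_t|$. Then $R(f_j)=F(\ell_j)+a_jg_j=0$. In general,
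$$R(f)\ge B+\gamma G(u),\tag{1}$$
where
$$B=F(f)+2\operatorname{dist}\big(f(\tfrac12),[\tfrac14,\tfrac12]\big)+|f(3)-1|+|f(4)-1| .$$

Suppose $R(f)\le0$. As $P$ is not covered by two lines, $B>0$. Hence $\gamma G(u)<0$ and $u\in(\frac34,\frac52)$. The values of $f$ at $\frac12$ and over a point of $P$ show that the left slope $a$ is within $3B+O(\epsilon)$ of $[\frac12,1]$. The right slope has absolute value at most $B$. So $\gamma$ is within $4B+O(\epsilon)$ of $[\frac12,1]$.

Now (1) gives $B\le\eta(2+4B)$, whence $B\le3\eta$ and $\gamma\ge\frac13$. Therefore $G(u)<0$. For some $j$ we thus have $|u-u_j|=O(\epsilon)$ and $G(u)=g_j+|u-u_j|$.

Let $p$ be the point of $P$ on $\ell_j$, and let $\rho$ be its vertical distance from $\ell$. Put
$$\delta=\rho+|u-u_j|+|f(3)-1|+|f(4)-1|.$$
The right slope and $f(u)-1$ are $O(\delta)$. Consequently, so are $a-a_j$ and $\gamma-a_j$. For the points of $P\setminus\{p\}$, let $\sigma_i$ be the sign of $y_i-\ell_j(x_i)$. Since $\sum w_i\sigma_i=0$,
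$$F(\ell)\ge\rho+\sum w_i\sigma_i(y_i-\ell(x_i))=\rho+F(\ell_j)-(a-a_j)\sum w_i\sigma_ix_i .$$
The last term is $O(\epsilon\delta)$. Also $\gamma G(u)\ge a_jg_j+|u-u_j|/3-O(\epsilon\delta)$. Substituting in (1) gives $0\ge\delta/3-O(\epsilon\delta)$. Hence $\delta=0$ and $f=f_j$. □

The sets obtained from Lemmas 3.1 and 3.2 satisfy the hypothesis of Lemma 2.1.

### 3.2 Algebraic computation trees

Ben-Or [2] showed that deciding membership in a subset of $\mathbb R^n$ with $N$ connected components requires depth $\Omega(\log N-n)$.

**Theorem 3.3** *An algebraic computation tree that computes the optimal error of the unweighted $L_1$ 1-joint problem has depth $\Omega(n\log n)$, even if the abscissae are fixed and sorted.*

**Proof:** Take the points $(1,i)$, $1\le i\le n$, and the lines $y=(j+\frac12)x$, $0\le j\le n$. Here $V=2n$, so the two lemmas give an instance of size $O(n)$. Let $E^*$ be its optimal error.

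Replace the image of $(1,i)$ by that of $(1,t_i)$, where $t\in[\frac12,n+\frac12]^n$, and call the optimal error $E(t)$. If $t$ is a permutation of $(1,\dots,n)$, then $E(t)=E^*$.

Put $\mu=(n+1)/2$. On $[\frac12,n+\frac12]$ we have, for a constant $C$,
$$\sum_{j=0}^n|s-j-\tfrac12|=(s-\mu)^2+C-\operatorname{dist}(s,\mathbb Z)^2 .$$
Indeed, both sides are continuous and have the same slope between consecutive half-integers. Suppose that
$$\sum_i(t_i-\mu)^2\le\sum_i(i-\mu)^2.\tag{2}$$
Averaging the errors of $f_0,\dots,f_n$ then gives
$$E(t)\le E^*-\frac{\epsilon\alpha}{n+1}\sum_i\operatorname{dist}(t_i,\mathbb Z)^2 .$$

Let $\kappa=\epsilon\alpha/(16(n+1))$. By Lemma 2.1 and compactness, we can make the abscissae distinct while changing every $E(t)$ by less than $\kappa/3$. Consider the set of $t$ that satisfy (2) and have optimal error greater than $E^*-\kappa/2$. It contains all permutations, and every coordinate of each of its members is within $1/4$ of an integer. So it has at least $n!$ components. Membership can be decided by one fitting computation and $O(n)$ further operations. □

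### 3.3 Range-sum algorithms

#### 3.3.1 Rich systems

A *$D$-rich system* consists of an unweighted set $P$, lines $\ell_0,\dots,\ell_m$ with increasing slopes that miss $P$, and sets $A_0,\dots,A_m$. Each $A_j$ consists of $D$ closed segments with endpoints in $P$ and disjoint $x$-ranges, all crossed by $\ell_j$. We require:

(R) For $i\ne j$, no line meets two segments of $A_i$ and two segments of $A_j$.

By compactness, (R) survives small perturbations.

We turn such a system into a fitting instance. To the right of $P$ and of all crossings, add for each $j$ a short vertical segment crossed only by $\ell_j$. We call it the *tag* of $j$, and choose the tags so that no line meets three of them. Their endpoints increase $V$ by at most $4m$. Now apply Lemmas 3.1 and 3.2.

Let $I_j=[u_j-\eta/2,u_j+\eta/2]$. Any two of these intervals are separated by an input abscissa. Let $c_j(y)$ be the least error of a concave polyline with joint in $I_j$. We say that a linear form in $y$ *cuts* a segment if its coefficients at the two endpoints differ.

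**Lemma 3.4** *An arbitrarily small perturbation of the instance has distinct abscissae and an ordinate vector $y^0$ with $c_0(y^0)=\dots=c_m(y^0)$, such that the following hold near $y^0$.*

*(a) Each $c_j$ is a linear form. Among the tags and the segments of the system, it cuts exactly those crossed by $\ell_j$.*

*(b) Every optimal polyline has its joint in an interval $I_j$ for which $c_j$ is smallest.*

**Proof:** Part (b) holds for all small perturbations by Lemmas 2.1 and 3.2. By the same compactness argument, the polylines attaining $c_j$ stay close to $f_j$. They therefore leave each segment endpoint on the same side as $\ell_j$ does. Thus
$$c_j(y)=\sum_{i\in T}\sigma^j_iy_i+\psi_j,$$
where $T$ indexes the endpoints, $\sigma^j_i=\pm1$ records the side, and $\psi_j$ is independent of the ordinates in $T$.

Make the abscissae distinct by a much smaller perturbation. Each $c_j$ is the minimum of the values of finitely many linear programs [1, Lemma 3.1]. It is piecewise linear and positively homogeneous in $y$. Another tiny perturbation therefore makes every $\psi_j$ locally linear.

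The values $c_j$ are still nearly equal. Raising the upper endpoint of the tag of $j$ by $t$, and lowering the other by $t$, adds $2t$ to $c_j$ and changes no other $c_i$. So we can restore equality. □

Put $z_j=c_j-c_0$ for $1\le j\le m$. The tags show that these forms are linearly independent. A correct algorithm must decide whether all of them are positive. The next argument is in the spirit of Rabin's bound for simultaneous positivity [16].

**Lemma 3.5** *For every range-sum algorithm there is an input near $y^0$, with no three points collinear, on which every run has the following property. For each $j\ge1$, the registers read by some test span a form $\sum_{i=0}^j\lambda_ic_i$ with $\lambda_j=1$.*

**Proof:** Complete $z_1,\dots,z_m$ to linear coordinates $(z,v)$. Consider all nonzero test polynomials in the tree, as polynomials in $y$, together with the collinearity determinants. For each such $g$, let $g^*(v)z_1^{e_1}\cdots z_m^{e_m}$ be its term with lexicographically least exponent vector.

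Fix $v$, near its value at $y^0$, so that no $g^*(v)$ vanishes. Choose $0<z_1\ll\dots\ll z_m\ll1$ so that in each $g$ this term exceeds the sum of the absolute values of the others. This is our input.

Negating $z_j$ moves the optimal joint from $I_0$ to $I_j$. Hence every run contains a test $g$ whose sign changes, so $e_j\ge1$ for this $g$. We claim that $z_j$ lies in the span of its registers and $z_1,\dots,z_{j-1}$, which proves the lemma.

Otherwise, some vector $d$ with $z_j(d)=1$ is annihilated by all these forms. Translation along $d$ preserves $g$, and so it preserves the coefficient of $z_1^{e_1}\cdots z_{j-1}^{e_{j-1}}$ in $g$. That coefficient is a nonzero polynomial divisible by $z_j$. It vanishes on $z_j=0$, and hence everywhere by translation, a contradiction. □

**Lemma 3.6** *If $D\ge4K^2$, every run on this input costs at least $mD/(2K^3)$.*

**Proof:** A register cuts only segments met by one of its $K$ lines. Call it *$j$-heavy* if it cuts more than $K$ segments of $A_j$. One of its lines then meets two segments of $A_j$. By (R), a register is $j$-heavy for at most $K$ values of $j$. The initial registers are never heavy.

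Fix $j\ge1$, and let $\zeta=\sum\lambda_ic_i$ be the form from Lemma 3.5. It cuts the tag of $i$ exactly when $\lambda_i\ne0$. As a combination of $K$ registers, it cuts at most $2K^2$ tags. So at most $2K^2$ coefficients $\lambda_i$ are nonzero.

By (R), each $c_i$ with $i\ne j$ cuts at most one segment of $A_j$, whereas $c_j$ cuts all of them. Hence $\zeta$ cuts at least $D-2K^2\ge D/2$ segments of $A_j$. Some register then cuts at least $D/(2K)>K$ of them.

Expand this register through the operations that produced it, stopping at operands that are not $j$-heavy. Each of those cuts at most $K$ segments of $A_j$, so there are at least $D/(2K^2)$ distinct ones. The operations that create $j$-heavy registers therefore cost at least $D/(2K^2)$. Summing over $j$ counts each operation at most $K$ times. □

#### 3.3.2 Weighted points

We use the familiar grid with many incidences [7]. Take the integer points $(s,t)$ with $1\le s\le D$ and $1\le t\le2D^2$, and the $D^3$ lines
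$$t=rs+b,\qquad 1\le r\le D,\quad 1\le b\le D^2 .$$
Replace each grid point by a short vertical segment centered there, and assign to each line the $D$ segments centered on it. A line meeting two of these segments tends to the grid line as the segments shrink. So (R) holds for short enough segments. We call the $M=4D^3$ endpoints the *doubled grid*.

After slight rotations the slopes are distinct, and we have a $D$-rich system. The weighted form of Lemma 3.1 gives an instance with $O(D^3)$ points and weights $O(D^6)$. Lemma 3.6 yields the following.

**Theorem 3.7** *For every $K$-range-sum algorithm and all large $n$, there is a weighted instance with at most $n$ points and weights $O(n^2)$ on which every run costs $\Omega(n^{4/3}/K^3)$.*

#### 3.3.3 Unweighted points

The doubled grid has variation of order $D^4$, which is too large to cancel with unit points. We therefore place a copy on each halving line of a point set, and let the copies share the points that cancel their variation. Replacing points by arithmetic progressions and adding new points on halving edges is the idea behind Tóth's construction [17].

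**Lemma 3.8** *If $D\ge\max(h(\nu),2)$, there is a $D$-rich system with $O(\nu D^4)$ points, $h(\nu)D^3$ lines, and variation $O(D^4)$.*

**Proof:** Take a set $Q$ of at most $\nu$ points with $h(\nu)$ halving lines. After a perturbation, these lines have distinct finite slopes, and the midpoint of each halving pair lies on no other halving line. We choose $\delta>0$ sufficiently small, and then $\xi>0$ sufficiently small.

For each $p\in Q$ and each integer $|i|\le2D$, place a *clump* of $M$ points on a vertical segment of length $\xi$ centered at $p+(0,i\delta)$. The points of $Q$ are then discarded.

Let $e=(p,q)$ be a halving pair with $p$ to the left of $q$. Let $\beta_e$ be the balance of its line with respect to the midpoints of the other halving pairs. Put
$$k_e=\lfloor\beta_e/2\rfloor,\qquad o_e=\tfrac12(p+q)+\big(0,\tfrac12(k_e+\tfrac12)\delta\big).$$
For $1\le r\le D$, consider the line through $p+(0,(k_e-r)\delta)$ and $q+(0,(r+\frac12)\delta)$. It passes through $o_e$. Its slope has the form $\alpha_e+\mu_er$, where $\mu_e=2\delta/(x_q-x_p)$. Place a copy of the doubled grid near $o_e$ by the map
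$$(s,t)\mapsto o_e+\xi\,(s,\ \alpha_es+\mu_et).$$

For each grid line $t=rs+b$, draw a line $\ell_{e,r,b}$ through the image of $(0,b)$ and a point at abscissa $x_p$ within distance $\xi$ of the center of clump $k_e-r$ of $p$. In grid coordinates its equation is $t=(r+O(\xi))s+b$. So it splits this copy exactly as the grid line does, whichever point we choose. The clump and the copy both have $M$ points. We choose the point so that the line misses the points of the clump and the two balances cancel.

The remaining contributions to the balance of $\ell_{e,r,b}$ are:

- $-2(k_e-r)M$ from the other clumps of $p$;
- $-(2r+1)M$ from the clumps of $q$;
- $\beta_eM$ from the other copies of the grid;
- $0$ from all remaining clumps, since $e$ is a halving pair.

The total is $(\beta_e-2k_e-1)M\in\{0,-M\}$, independently of $r$ and $b$.

Rotate the lines slightly to make their slopes distinct. Those belonging to the same $e$ are consecutive in slope order, so $V\le h(\nu)M$.

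Condition (R) holds within each copy. It holds between copies because a line meeting two segments assigned to $\ell_{e,r,b}$ has slope tending to that of $e$ as $\delta\to0$. The number of points is at most $\nu(4D+1)M+h(\nu)M$. □

Take $\nu=\lfloor n^{1/7}\rfloor$, and let $D$ be a small constant times $(n/\nu)^{1/4}$. Then $D=\Theta(\nu^{3/2})\ge h(\nu)$ for large $n$, by Dey's bound. The unweighted form of Lemma 3.1 gives an instance with at most $n$ points. Lemma 3.6 and Tóth's bound now give our main lower bound.

**Theorem 3.9** *For every $K$-range-sum algorithm and all large $n$, there is an unweighted instance with at most $n$ points, no three collinear, on which every run costs*
$$\Omega\big(n^{6/7}h(n^{1/7})/K^3\big)\ \ge\ ne^{\Omega(\sqrt{\log n})}.$$

## 4 Upper bounds for the 1-joint problem

In this section the points are unweighted, no three are collinear, and $n\ge4$. We consider concave polylines, since convex ones are handled by negating $y$. For $2\le q\le n-2$, let $E_q$ be the least error with the joint in *strip $q$*, that is, in $[x_q,x_{q+1}]$.

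It suffices to solve the following *threshold problem*: given $c=E_{q_0}$ for some $q_0$, find all $q$ with $E_q<c$. Indeed, we can start from a random strip and repeatedly move to a random reported strip. This reaches the optimum in $O(\log n)$ expected rounds.

### 4.1 A monotone family of polylines

On the domain $\lambda\ge0$, $x_q\le u\le x_{q+1}$, define
$$\varphi_i=\lambda y_i-\alpha-\beta x_i+(x_i-u)_+,\qquad \Phi(\alpha,\beta,\lambda,u)=\sum_i|\varphi_i|-\lambda c .$$
Each $\varphi_i$ is affine there, so $\Phi$ is convex. Since every line has error at least $c$, we have $\Phi\ge-\sum(x_i-u)_+$.

For $\lambda>0$, the value of $\Phi$ is $\lambda(\operatorname{error}(f)-c)$, where $f=(\alpha+\beta x-(x-u)_+)/\lambda$. Hence $E_q<c$ if and only if $\min\Phi<0$. A *solution* for strip $q$ is a point minimizing $(\Phi,\lambda,u)$ lexicographically. The strip is *regular* if its solutions have $\lambda>0$. Only regular strips can satisfy $E_q<c$.

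Put
$$Z=\Big\{\sigma\in[-1,1]^n:\sum\sigma_i=\sum\sigma_ix_i=0\Big\},\qquad G_\sigma(u)=\sum\sigma_i(x_i-u)_+ .$$
For fixed $u$, linear programming duality gives
$$\min_{\alpha,\beta,\ \lambda\ge0}\Phi=\max\{G_\sigma(u):\sigma\in Z,\ \sigma\cdot y\ge c\}.\tag{3}$$
An optimal pair satisfies $\sigma_i=\operatorname{sign}\varphi_i$ whenever $\varphi_i\neq0$, and $\sigma\cdot y=c$ if $\lambda>0$. Imposing $\lambda=0$ on the left corresponds to dropping $\sigma\cdot y\ge c$ on the right.

**Lemma 4.1** *Suppose a solution for strip $q$ has $\lambda=0$. If $\beta\le1/2$, no later strip is regular. Otherwise, no earlier strip is regular.*

**Proof:** Let $\sigma$ be optimal in (3). It suffices to show that $\sigma$ maximizes $G_\sigma(v)$ over all of $Z$, for every $v$ in the strips concerned. Consider the convex function $\varphi(x)=(x-u)_+-\alpha-\beta x$.

If $\varphi$ vanishes on $(-\infty,u]$, then $\beta=0$ and $\sigma_i=1$ for $x_i>u$. This proves the claim for $v\ge u$. If it vanishes on $[u,\infty)$, then $\beta=1$, and we argue symmetrically using $G_\sigma(v)=\sum\sigma_i(v-x_i)_+$.

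Otherwise $\varphi$ has at most two zeros. It has exactly two, say $A<B$, since fewer would contradict $\sigma\in Z$. So $\sigma_i=-1$ inside $(A,B)$ and $\sigma_i=1$ outside $[A,B]$. Subtracting from $(x-v)_+$ its chord through $A$ and $B$ does not change the objective on $Z$. The resulting function is nonpositive inside and nonnegative outside. Thus $\sigma$ is optimal for every $v$. □

The regular strips therefore form an interval, which binary search finds by solving $O(\log n)$ strips. For a regular strip, let $a(q)$ be the slope of the left line of its solution. Let $k(q)$ be the number of all input points strictly above this line.

**Lemma 4.2** *The solution of a regular strip is unique. On the regular strips, $a(q)$ is nonincreasing and $k(q)+3q$ is nondecreasing. The mirror-image statements hold for the right lines.*

**Proof:** Let $f,f'$ be solutions for strips $q\le q'$, with joints $u\le u'$ and left lines $\ell,\ell'$. Because ties are broken by least $\lambda$, both still minimize $\Phi$ when $c$ is decreased slightly. Do so, avoiding the finitely many values $\sum_i\pm(y_i-g(x_i))$, where $g$ is a line through two input points.

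Let $\sigma,\sigma'$ be corresponding optima in (3). The points with $|\sigma'_i|<1$ do not lie on one line, since otherwise $c=\sigma'\cdot y$ would be an excluded value.

We claim that no nonzero affine function $L(x,y)$ is nonnegative on $\{f\le y\le f'\}$ and nonpositive on $\{f'\le y\le f\}$. Suppose $L$ is such a function. The vectors $\sigma$ and $\sigma'$ have equal inner products with $1$, $x$, and $y$, so
$$\sum_i(\sigma_i-\sigma'_i)L(p_i)=0 .$$
Every term is nonnegative, because $\sigma_i>\sigma_i'$ implies $f(x_i)\le y_i\le f'(x_i)$, and symmetrically. So every term vanishes. Now let $|\sigma_i'|<1$. If $\sigma_i\ne\sigma'_i$, then $L(p_i)=0$. If $\sigma_i=\sigma_i'$, then $p_i$ lies on both polylines, and again $L(p_i)=0$. All these points are thus collinear, a contradiction.

Put $d=f'-f$, and suppose $\ell'$ has greater slope than $\ell$. Then $d$ is strictly increasing up to $u'$ and affine afterwards. There are three cases, and each gives a forbidden $L$.

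- If $d\le0$ everywhere, its zeros lie in $[u',\infty)$. Take $y$ minus the right line of $f$.
- If $d$ has a single zero $A$, where it changes sign, take $x-A$.
- If $d$ is positive exactly between two zeros, take $y$ minus the chord through the two crossing points. This has the required signs by concavity.

This proves the assertion about slopes.

Next suppose $d(u)>0$. Then $d$ is positive on $(-\infty,u]$ and concave on $[u,\infty)$. Either it has no zero, and we take $L=1$, or it has one zero $A$, and we take $L=A-x$. So $d(u)\le0$, and hence $\ell'\le\ell$ on $[u,\infty)$.

If $u=u'$, exchanging the roles gives $\ell=\ell'$, and reflection gives $f=f'$. This also proves uniqueness.

If $u<u'$, add the inequalities $G_\sigma(u)\ge G_{\sigma'}(u)$ and $G_{\sigma'}(u')\ge G_\sigma(u')$. Using $\sum(\sigma_i-\sigma_i')=0$, we obtain
$$\sum_i(\sigma'_i-\sigma_i)(1-\theta_i)\ge0,\qquad \theta_i=\frac{(x_i-u)_+-(x_i-u')_+}{u'-u}\in[0,1].$$
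Here $\theta_i=0$ for $i\le q$ and $\theta_i=1$ for $i>q'$. Thus $\sum_{i\le q}(\sigma_i'-\sigma_i)\ge-2(q'-q)$.

At most two points lie on $\ell'$. So among $p_1,\dots,p_q$, the number above $\ell'$ is at least the number above $\ell$ minus $(q'-q+2)$. Every later point above $\ell$ is also above $\ell'$. Hence $k(q')\ge k(q)-3(q'-q)$. □

### 4.2 Levels and convex minimization

Dualize $p_i$ to the line $b=y_i-x_ia$ in the $(a,b)$-plane. Let $L_j(a)$ be the $j$th largest of these values, with $L_j=+\infty$ for $j\le0$ and $L_j=-\infty$ for $j>n$.

We use two known facts. Any $t$ consecutive levels of $n$ lines have $O(n^{4/3}t^{2/3})$ vertices [5]. A level can be traced over an interval in time $\tilde O(n+N)$, where $N$ is the number of vertices encountered [6].

**Lemma 4.3** *Let $J_1,J_2,\dots$ be disjoint open intervals, listed in order, and let $j_1,j_2,\dots$ be integers with $|j_1|+\sum|j_{v+1}-j_v|=O(n)$. Let $N(r)$ be the number of vertices of $L_{j_v+r}$ over $J_v$, summed over $v$. Then $N(0)=O(h(O(n)))$, and $\sum_{|r|\le t}N(r)=O(n^{4/3}t^{2/3})$ for $1\le t\le n$.*

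**Proof:** Between $J_v$ and $J_{v+1}$, insert $|j_{v+1}-j_v|$ nearly vertical lines, rising or falling so as to cancel the change of level. Add $O(n)$ lines far above or below. We obtain a simple arrangement of $O(n)$ lines in which the vertices counted by $N(r)$ lie at offset $r$ from the median level, simultaneously for all $r$. Both bounds follow. □

The next lemma is a form of multidimensional parametric search [4]. We include a proof because we need to see which operations it performs. A *probe* of a convex function $\Phi$ at $w$ returns an affine function $\Phi_w\le\Phi$ with $\Phi_w(w)=\Phi(w)$.

**Lemma 4.4** *Let $\Phi$ be convex and piecewise linear on a polyhedron in $\mathbb R^4$ given by at most $T\le n^{O(1)}$ inequalities. Let $\lambda,u$ be affine, and let all three functions be bounded below there. Suppose a probe takes time $T$ and accesses $w$ only through $O(\log n)$ rounds of sign tests of affine functions. Then $(\Phi,\lambda,u)$ can be minimized lexicographically with $\log^{O(1)}n$ probes, all in the polyhedron, and $\tilde O(T)$ time.*

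**Proof:** Keep the best point probed so far. Let $U$ be the set of feasible points at which $(\Phi_w,\lambda,u)$ is strictly better than the best value, for every probed $w$. This set is convex and only shrinks. It contains every better point and no probed point. It is a union of three sets defined by weak and strict linear inequalities, so fixed-dimensional linear programming [13] handles it in $\tilde O(T)$ time.

We *clear* a flat $F$, that is, make $U\cap F$ empty, by induction on its dimension. A point of $U$ is cleared by probing it. Otherwise, simulate a probe at an unknown point of $U\cap F$. To decide its side of a hyperplane $H$ crossing $F$, clear $F\cap H$. By convexity, what remains of $U\cap F$ is empty or lies on one side of $H$. Megiddo's search [13] resolves a round of $T$ tests by $O(\log T)$ such queries and $O(T)$ further work.

At the end, if $U\cap F$ is nonempty, all its points give the same affine function. Find a lexicographic minimizer on its closure. Probing a point of $U\cap F$ and this minimizer clears $F$. Clearing $\mathbb R^4$ solves the problem with $O(\log^8n)$ probes. □

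In particular, a single value $E_q$, or a solution for a single strip, can be computed in $\tilde O(n)$ time.

### 4.3 Algorithm for the threshold problem

We find the interval of regular strips and bisect it recursively. The algorithm has an integer parameter $r\ge0$. A node of the recursion is a pair $q_1<q_2$ of solved strips. Put
$$j^-=k(q_1)-3(q_2-q_1)-r,\qquad j^+=k(q_2)+3(q_2-q_1)+1+r .$$
By Lemma 4.2, the left line of every solution between $q_1$ and $q_2$ is dual to a point of the *band*
$$\{(a,b):\ a(q_2)\le a\le a(q_1),\ \ L_{j^+}(a)\le b\le L_{j^-}(a)\}.$$
The *left list* consists of the points whose dual lines meet this band. The right band and right list are defined symmetrically.

The bands of a child lie inside those of its parent. We can therefore trace their boundaries within the parent's lists, keeping count of the discarded lines above each band. A line in a list either lies in the band at one end or enters through a boundary level. So the trace also gives the list, whose size is at most $j^+-j^-+O(1)$ plus the number of traced vertices.

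Let $s_i$ be the sign of $\varphi_i$ at the solution for $q_1$. To solve an intermediate strip, replace $|\varphi_i|$ by $s_i\varphi_i$ for all $i\le q_1$ outside the left list and all $i>q_2$ outside the right list. The new function is convex and agrees with $\Phi$ near the unique solution. It therefore has the same solution.

With each solved strip we store its signed sums of $1,x_i,y_i$ on either side of the joint. A probe corrects the sums of $q_1$ for the listed points and for the indices in $(q_1,q_2]$. By Lemma 4.4, we solve the middle strip, and obtain its sums, in time quasi-linear in the list sizes and $q_2-q_1$.

Consider a depth with $m$ nodes. Their slope intervals have disjoint interiors. Since $k(q)+3q$ is monotone, each of $j^-$ and $j^+$ has total variation $O(n)$ along these nodes, and $\sum(j^+-j^-)=O(n+mr)$. Thus Lemma 4.3 applies to the traced boundaries.

**Theorem 4.5** *For unweighted points with no three collinear, the $L_1$ 1-joint problem can be solved in $\tilde O(h(O(n)))$ expected time. This holds both on a real RAM and for a $K$-range-sum algorithm with some $K=\log^{O(1)}n$.*

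**Proof:** Take $r=0$. Each of the $O(\log n)$ depths costs $\tilde O(h(O(n)))$, which gives the time bound.

To stay within the range-sum model, restrict the two dual points to the closed convex hulls of their bands when applying Lemma 4.4. These points are $(\beta/\lambda,\alpha/\lambda)$ and $((\beta-1)/\lambda,(\alpha+u)/\lambda)$, so the restrictions become linear after multiplying by $\lambda$. Their number is at most the number of traced vertices plus a constant. They retain the solution, and they force $\lambda>0$.

The signs used by a probe now agree with the sides of the probed polyline, except at points on it. Hence each signed sum of ordinates is 3-simple. The same is true of probes on the full point set. Each such sum is formed by one combination, of the input registers or of a stored sum and the corrected ordinates. Sums of $1$ and $x_i$ are constants of the tree.

It remains to check the comparisons. In level tracing, convex hulls, linear programming, and Megiddo's search, each comparison involves $O(1)$ of the given objects. A solution depends on polylogarithmically many probes and input points, on $c$, and on the solutions at its $O(\log n)$ ancestors. The value $c$ itself comes from one application of Lemma 4.4. So every comparison is a polynomial test on polylogarithmically many registers. □

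Together with Theorem 3.9, this gives the following.

**Corollary 4.6** *The unweighted $L_1$ 1-joint problem has a range-sum algorithm with polylogarithmic $K$ and expected cost $n^{1+o(1)}$ if and only if $h(n)=n^{1+o(1)}$.*

We finally obtain an explicit exponent by shifting the levels at random, an averaging device used for cuttings in [11].

**Theorem 4.7** *For unweighted points with no three collinear, the $L_1$ 1-joint problem can be solved on a real RAM in $\tilde O(n^{6/5})$ expected time and $\tilde O(n)$ space.*

**Proof:** Let $t=\lceil n^{2/5}\rceil$ and choose $r$ uniformly from $\{1,\dots,t\}$. Stop at the first depth where all nodes have $q_2-q_1\le n^{1/5}$. There are then $m=O(n^{4/5})$ nodes.

The solutions are unique and so do not depend on $r$. By Lemma 4.3, the expected total size of the traces and lists at each depth is
$$O(n+mt+n^{4/3}t^{-1/3})=O(n^{6/5}).$$

At a final node $v$ with $n_v$ listed points, compute the fixed linear part of the objective once. Build partition trees [12] for the listed points on each side. They have linear size and logarithmic depth, take $\tilde O(n_v)$ time to build, and answer halfplane sum queries in $\tilde O(\sqrt{n_v})$ time. A probe now costs $\tilde O(\sqrt{n_v}+n^{1/5})$.

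We solve each remaining strip by Lemma 4.4. By the Cauchy–Schwarz inequality, this costs
$$\tilde O\Big(n^{1/5}\sqrt{m\textstyle\sum_v n_v}+n^{6/5}\Big),$$
whose expectation is $\tilde O(n^{6/5})$. A depth-first traversal that discards traced vertices uses $\tilde O(n)$ space. □

## 5 Concluding remarks

Write $\rho(n)=h(n)/n$. Up to polylogarithmic factors, the range-sum complexity of the unweighted problem lies between $n\rho(n^{1/7})$ and $n\rho(O(n))$. It would be interesting to remove the loss in the argument of $\rho$.

Theorems 3.7 and 3.9 rely on the requirement that stored sums have simple geometric descriptions. They do not apply to algorithms that reuse sums over arbitrary subsets, for which our bound is only the $\Omega(n\log n)$ of Theorem 3.3. We also do not know whether Lemma 4.2 has a useful analogue for two joints.
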